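# Transferring the Accuracy-Robustness Trade-Off of Mixing Networks from Fixed to Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixing network routes each input to an accurate classifier or to a robust one. Such networks do well against the attacks they were trained on, but an attacker who sees the trained network can look for a new attack. We prove that success against every fixed attack can be converted into success against an adaptive one. Define the cost of a mixing network as the rate of clean errors that the accurate classifier would have avoided, plus the rate of attacked errors that the robust classifier would have avoided. Suppose that a polynomial-time training algorithm, given clean data and about $m$ independent runs of any one fixed attack, reaches expected cost at most $v$ against that attack. For any memoryless white-box attacker that can be called during training, we construct a deterministic mixing network with expected cost at most $v+\eta$ against that attacker. The expected running time on $n$-bit inputs is $(3m)^{O(1/\eta)}\mathrm{poly}(n)$, which is polynomial for each fixed $\eta$. The result involves no hypothesis class and no further assumption on the data or the threat model. Assuming one-way functions, we also show that the analogous statement for classifiers is false and that the dependence on $1/\eta$ cannot be polynomial. Both counterexamples use artificial threat models.

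## 1 Introduction

Robust classifiers usually lose much of the clean accuracy of standard ones. Bai, Anderson, Kim, and Sojoudi [1] reduce this loss by keeping both a standard classifier $g$ and a robust classifier $h$, and letting a mixing network $\alpha(\cdot)$ decide how much to trust each. They prove that on separated data some $\alpha(\cdot)$ attains the accuracy of $g$ together with the robustness of $h$ [1, Theorem 4.1]. That function uses the true label, so in practice they train an adversarial input detector in its place.

This step has no guarantee. Detectors recognize the attacks they were trained on [17], but are often bypassed by attacks designed for them [5]. Bai et al. expect that training on sufficiently diverse attacks will help, and note that it is unclear how much diversity is needed [1, Section 2.4]. This leaves a basic question about their method. *If a good mixing network can be trained against each fixed attack, can one be trained against an attacker who adapts to it?*

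We show that it can, at an arbitrarily small additional cost. The paper is organized as follows.

- In Section 3, we convert any training algorithm that reaches cost $v$ against every fixed attack into one that reaches cost $v+\eta$ against a given memoryless white-box attacker (Theorem 3.3). The overhead is polynomial for each fixed $\eta$.
- In Section 4, we give two limits, assuming one-way functions. For classifiers, no efficient conversion exists even from vanishing error to error below $1/2$ (Theorem 4.2). For mixing networks, the overhead cannot be polynomial in $1/\eta$ (Theorem 4.3).

Theorem 3.3 differs from earlier guarantees for adversarial training in three ways.

- The training algorithm is a black box. It need not minimize a loss, learn online, or compete with a hypothesis class.
- The value $v$ is arbitrary and is preserved with no multiplicative loss. The theorem therefore covers tasks on which accuracy and robustness conflict.
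- The threat model is accessed only through the attacker, which may be a heuristic that misses many adversarial examples.

Together, Theorems 3.3 and 4.2 give a computational reason to use the mixed architecture. The construction is not practical, since its polynomial is large and the resulting network reruns the training algorithm at inference time. Its guarantee concerns the attacker used in training. It is a worst-case guarantee when that attacker is optimal.

## 2 Background and Related Works

### 2.1 Notations

Inputs lie in a set $X\subseteq\{0,1\}^n$, and $\mathcal D$ is a distribution of labeled inputs $(x,y)$. The threat model assigns to each $x$ an arbitrary set $U(x)\subseteq X$, such as an $\ell_p$ ball. The functions $g$ and $h$ return labels. We write $u_+=\max\{u,0\}$, and $\mathbb I(\cdot)$ denotes an indicator.

For a signed measure $\nu$ on $X$ and a function $f$, let $\nu(f)=\sum_z\nu(z)f(z)$ and $\|\nu\|=\sum_z|\nu(z)|$. The measure $f\nu$ has mass $f(z)\nu(z)$ at $z$. For $\nu\ge0$, the random multiset $\mathrm{Poi}(\nu)$ contains each $z$ an independent Poisson number of times, with mean $\nu(z)$.

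### 2.2 Mixed Classifiers

We use mixing networks with values in $\{0,1\}$ and call them *gates*. The mixed classifier $h^\alpha$ returns $h(z)$ if $\alpha(z)=1$, in which case the gate *defers*, and returns $g(z)$ otherwise.

An *adaptive attacker* $\mathcal A$ is a randomized map that receives the full description of $\alpha$ and a pair $(x,y)$, and returns some $z\in U(x)$. It keeps no memory between calls, and its running time is unrestricted. An input $z$ is *harmful* for the label $y$ if $g(z)\ne y=h(z)$. For $(x,y)\sim\mathcal D$ and $z=\mathcal A(\alpha,x,y)$, define
$$W(\alpha)=\mathbb P\big[g(x)=y\ne h(x),\ \alpha(x)=1\big],\qquad \Lambda_{\mathcal A}(\alpha)=\mathbb P\big[z\text{ is harmful},\ \alpha(z)=0\big].$$
The *cost* of $\alpha$ against $\mathcal A$ is $W(\alpha)+\Lambda_{\mathcal A}(\alpha)$. Its two terms bound what the mixture loses relative to its base classifiers:
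$$\begin{aligned}\mathbb P[h^\alpha(x)\ne y]&\le \mathbb P[g(x)\ne y]+W(\alpha),\\ \mathbb P[h^\alpha(z)\ne y]&\le \mathbb P[\exists z'\in U(x):h(z')\ne y]+\Lambda_{\mathcal A}(\alpha).\end{aligned}\tag{2.1}$$

### 2.3 Related Reductions and Guarantees

Reductions from robust to ordinary learning usually run multiplicative weights over the perturbations [6, 9, 20]. They need to list the perturbations or to sample them according to given weights. Recent work gives robust sample complexity linear in the VC dimension [14, 19], and the bagging algorithm of [19] takes robust empirical risk minimization as an oracle.

The closest setting to ours is the imperfect attack oracle model of Montasser, Hanneke, and Srebro [21], whose notion of attacker we adopt. Their algorithm requires an online learner with a mistake bound. Blum [3] showed that, if one-way functions exist, efficient online learning is strictly harder than efficient learning from a fixed distribution. Theorem 3.3 shows that mixing networks need no online learner.

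Deferring resembles abstaining, which is known to help against arbitrary test inputs in the transductive [12] and sequential [2, 10, 18] settings. Those results give error bounds relative to a hypothesis class, whereas ours preserves the performance of a given algorithm. Tramèr [25] showed that a robust detector yields a robust classifier at half the radius. His reduction is computationally inefficient and does not say how to train the detector.

Our proof borrows several ideas. Synthetic samples stand in for future data, as in random playout methods [13, 23]. An attack is compared with a part of the clean distribution, as in the dense model theorem [24]. Unbounded scores are clipped as in the reduction of Cutkosky and Orabona [7]. The forecasting problem in Section 3.3 is related to that of Drucker [8]. We solve it using the classical exponential integrability of the Hilbert transform, which we prove by a rational function argument in the style of Loomis [16].

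## 3 From Fixed Attacks to Adaptive Attacks

### 3.1 The Transfer Theorem

We first state precisely what it means to succeed against the attack seen in training.

**Definition 3.1.** A *fixed attack* $a$ is a randomized map that sends $(x,y)$ to a point of $U(x)$ or declines to attack. Its *attack measure* is
$$Q_a(z)=\mathbb P_{(x,y)\sim\mathcal D}\big[a(x,y)=z\text{ and }z\text{ is harmful for }y\big].$$
A *trainer* with sample size $m\in\mathbb N$ is a randomized algorithm that receives a multiset $S$ of inputs, may draw fresh samples from $\mathcal D$, and returns a gate $G_S$. To train against $a$, we run $a$ on a Poisson number of fresh samples, with mean $m$, and let $S$ consist of the harmful outputs. Thus $S\sim\mathrm{Poi}(mQ_a)$.

The trainer is not told which clean inputs produced $S$. A fixed attack may depend on $g$, $h$, $\mathcal D$, and the trainer, but not on the gate that this training run returns. We take $g$, $h$, and the trainer to run in time polynomial in $n$, $m$, and $|S|$ on every input.

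Let $P(z)=\mathbb P[x=z,\ g(x)=y\ne h(x)]$, so that $W(\alpha)=P(\alpha)$. For any measure $\nu\ge0$, define
$$\ell_\nu(G)=P(G)+\nu(1-G),\qquad V(\nu)=\mathbb E_{S\sim\mathrm{Poi}(m\nu)}\,\ell_\nu(G_S),$$
where the expectation includes the trainer's own randomness. Then $V(Q_a)$ is the expected cost of training and testing against the same fixed attack $a$.

**Assumption 3.2.** $V(Q_a)\le v$ for every fixed attack $a$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds, and let $\eta\in(0,1)$. There is an algorithm that, given samples from $\mathcal D$, the trainer, and oracle access to any adaptive attacker $\mathcal A$ as in Section 2.2, returns a deterministic gate $\alpha$ with*
$$\mathbb E\big[W(\alpha)+\Lambda_{\mathcal A}(\alpha)\big]\le v+\eta .$$
*Its expected running time, and hence the expected size of $\alpha$, is $(3m)^{O(1/\eta)}\mathrm{poly}(n)$. The algorithm is given neither $v$ nor $U$.*

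By (2.1), when $v$ is small the mixed classifier nearly attains both the clean accuracy of $g$ and, against $\mathcal A$, the robust accuracy of $h$. This is a learned counterpart of the label-dependent function in [1, Theorem 4.1].

Other points of the trade-off correspond to costs $\lambda_1W+\lambda_2\Lambda_{\mathcal A}$ with $\lambda_1,\lambda_2\in(0,1]$. The same proof covers them after replacing $P$, $Q_a$, and $m$ by $\lambda_1P$, $\lambda_2Q_a$, and $\lceil m/\lambda_2\rceil$, with the trainer discarding surplus examples at random.

The proof builds *mock attacks* that initially consist of clean inputs, which we call *decoys*. No trainer can do well against such an attack. We then exchange decoys for the outputs of $\mathcal A$. The gates are chosen so that, as long as $\mathcal A$ succeeds against them, the mock attacks remain hard for the trainer. If $\mathcal A$ kept succeeding, we would end with a real fixed attack that violates Assumption 3.2.

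### 3.2 The Cost of the Trainer as a Function of the Attack

Write $S+z$ for $S$ with one more copy of $z$.

**Lemma 3.4.** *The following hold for nonnegative measures on $X$.*

1. *If $\nu\le P$, then $V(\nu)\ge\|\nu\|$.*
2. *If $\|A\|\le1$, then $V(A+C)\le V(A)+3m\|C\|$.*
3. *The partial derivative of $V$ at $\nu$ with respect to $\nu(z)$ is*
$$V'_\nu(z)=\mathbb E\Big[1-G_S(z)+m\big(\ell_\nu(G_{S+z})-\ell_\nu(G_S)\big)\Big].\tag{3.1}$$
4. *If $\nu$ and $\nu+\Delta$ are nonnegative and have mass at most $2$, then $\Delta(V'_\nu)\le V(\nu+\Delta)-V(\nu)+4m^2\|\Delta\|^2$.*

*Proof.* If $\nu\le P$, every gate satisfies $\ell_\nu(G)\ge\nu(G)+\nu(1-G)=\|\nu\|$. This proves part 1.

For part 2, draw $S$ as the union of independent samples from $\mathrm{Poi}(mA)$ and $\mathrm{Poi}(mC)$. The second sample is nonempty with probability at most $m\|C\|$. Since $0\le\ell_A\le2$ and $\ell_{A+C}\le\ell_A+\|C\|$, we get $V(A+C)\le V(A)+(2m+1)\|C\|$.

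For bounded $F$, differentiating the Poisson probabilities shows that the derivative of $\mathbb E F(S)$ with respect to $\nu(z)$ is $m\,\mathbb E[F(S+z)-F(S)]$. The product rule then gives (3.1).

A second derivative of $V$ consists of two first differences of gate values, each multiplied by $m$, and one second difference of $\ell_\nu\in[0,3]$, multiplied by $m^2$. Its absolute value is at most $2m+6m^2\le8m^2$. Taylor's theorem gives part 4. $\square$

### 3.3 Forecasting with Harmonic Weights

Part 2 of Lemma 3.4 shows the main difficulty. One decoy in the sample may ruin the trainer, so the decoys left at the end must have mass much smaller than $1/m$. We must stock each mock attack with decoys in advance, while the attacker influences which of them we can later remove. We therefore need a forecast of the removals that is nearly tight and almost never too high.

Fix the parameters
$$\delta=\frac1{\lceil 9/\eta\rceil},\qquad N=(3m)^{8/\delta},\qquad B=\frac{16m^2}{\delta},\qquad H=H_N,$$
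where $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. Note that $H\ge\ln N=(8/\delta)\ln(3m)\ge8/\delta$. For a sequence $p\in[0,1]^N$, define
$$q_k=\Big(\frac1H\sum_{e<k}\frac{p_e}{k-e}-\delta\Big)_+,\qquad f_k=\frac1H\sum_{e>k}\frac{p_e}{e-k}.\tag{3.2}$$
The number $q_k\in[0,1]$ depends only on the past, and serves as a forecast of the future average $f_k$.

**Lemma 3.5.** *Every $p\in[0,1]^N$ satisfies*
$$\frac1N\sum_kq_k\ge\frac1N\sum_ep_e-2\delta\qquad\text{and}\qquad\frac1N\sum_k(q_k-f_k)_+\le\frac{2\delta}{3m}.$$

*Proof.* We have $\sum_k\sum_{e<k}p_e/(k-e)=\sum_ep_eH_{N-e}$ and $\sum_e(H-H_{N-e})=N$. Hence $\sum_kq_k\ge\sum_ep_e-N/H-\delta N$, which gives the first inequality.

For the second, let $D_k(p)=\sum_{e\ne k}p_e/(k-e)$ be the discrete Hilbert transform of $p$. Given $b\in[\frac14,\frac12]^N$, expand in partial fractions:
$$\prod_{e=1}^N\Big(1+\frac{b_e}{\zeta-e}\Big)=1+\sum_{k=1}^N\frac{\rho_k}{\zeta-k},\qquad \rho_k=b_k\prod_{e\ne k}\Big(1+\frac{b_e}{k-e}\Big).$$
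Comparing the coefficients of $1/\zeta$ at infinity gives $\sum_k\rho_k=\sum_eb_e\le N/2$. Since $1+u\ge\exp(u-u^2)$ for $|u|\le\frac12$, we also have $\rho_k\ge\frac14\exp(D_k(b)-\pi^2/12)$. Therefore
$$\sum_k\exp(D_k(b))\le2\exp(\pi^2/12)\,N\le5N.\tag{3.3}$$

Apply (3.3) to $b=(\mathbf 1+p)/4$ and to $b=\mathbf 1/4$. Because $D_{N+1-k}(\mathbf 1)=-D_k(\mathbf 1)$, the second application gives $\sum_k\exp(-D_k(\mathbf 1/4))\le5N$. The Cauchy–Schwarz inequality then yields $\sum_k\exp(D_k(p)/8)\le5N$.

Finally, $(q_k-f_k)_+=(D_k(p)-\delta H)_+/H$, and $u_+\le3\exp(u/8)$ for all real $u$. Thus
$$\frac1N\sum_k(q_k-f_k)_+\le\frac{15}{H}\exp(-\delta H/8)\le\frac{2\delta}{3m}.\qquad\square$$

### 3.4 Training the Mixing Network

Training runs for $N$ epochs of $B$ rounds each. At the end of epoch $k$, we open a mock attack
$$\nu_k=A_k+r_kP .$$
The measure $A_k$ holds real attack examples, and the function $r_k:X\to[0,1]$ gives the remaining stock of decoys. Each round of epoch $e$ consists of five steps.

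1. **Weights.** For each $k<e$, let
$$w_k(z)=\min\Big\{\frac1{BH(e-k)},\ r_k(z)\Big\}.$$
Note that $B\sum_kw_k(z)\le1$.
2. **Score.** Build a circuit $s:X\to\delta\mathbb Z$ by sampling, as described in Lemma 3.7, with the aim that
$$|s(z)-s^\star(z)|\le\delta\ \text{ for all }z,\qquad\text{where }\ s^\star(z)=1-B\sum_{k<e}w_k(z)V'_{\nu_k}(z).\tag{3.4}$$
3. **Gates.** Form the gates $\alpha_i=\mathbb I(s\ge i\delta)$ for $i=1,\dots,1/\delta$.
4. **Attack.** Define a fixed attack $a$ as follows. On $(x,y)$, run $\mathcal A$ against each $\alpha_i$. Among the harmful outputs with $s<1$, return one of least score. Decline if there is none.
5. **Exchange.** Let $u=\mathbb I(s>0)$. For each $k<e$, update $A_k\leftarrow A_k+w_kQ_a$ and $r_k\leftarrow r_k-w_ku$.

Let $p_e(z)$ be the average of $u(z)$ over the rounds of epoch $e$. Mock attack $k$ opens with $A_k=0$ and $r_k=q_k$, where $q_k(z)$ is the forecast (3.2) computed from $p_1(z),\dots,p_{k-1}(z)$. The output is one gate chosen uniformly from all gates of all rounds.

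The derivative $V'_\nu(z)$ measures how much one more attack example at $z$ would raise the trainer's cost. The gates thus defer on inputs that the trainer could learn to catch cheaply, whether or not it has seen them.

**Lemma 3.6.** *At all times, each $A_k$ is the attack measure of a fixed attack. In particular, $\|A_k\|\le1$ and $\|\nu_k\|\le2$. At the end of training, $r_k=(q_k-f_k)_+$ pointwise.*

*Proof.* Fix the circuits built so far. Choose one completed round, giving each round of an epoch $e>k$ probability $1/(BH(e-k))$. These probabilities sum to at most $1$, and we decline with the remaining probability. Run the attack $a$ of the chosen round, and keep its output $z$ with probability $BH(e-k)\,w_k(z)\le1$, using the weight of that round. This fixed attack has attack measure $A_k$.

Since $u$ takes values in $\{0,1\}$, Step 5 replaces $r_k$ by $\big(r_k-u/(BH(e-k))\big)_+$. The amounts $u/(BH(e-k))$ sum to $f_k$ over all rounds after epoch $k$, which gives the last claim. $\square$

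**Lemma 3.7.** *Training can be carried out in expected time $(3m)^{O(1/\delta)}\mathrm{poly}(n)$ so that, with probability at least $1-\delta$, condition (3.4) holds in every round.*

*Proof.* The values $r_k(z)$ and $w_k(z)$ are determined by the earlier scores at the same point $z$. They can therefore be computed by evaluating each earlier score once, in order. We sample from $P$ by filtering samples of $\mathcal D$, and from $A_k$ by running the attack in Lemma 3.6. In both cases the missing mass corresponds to an empty draw. Poisson thinning then gives samples from $\mathrm{Poi}(m\nu_k)$.

To estimate $V'_{\nu_k}$, independently draw $S\sim\mathrm{Poi}(m\nu_k)$, a point $x'$ from $P$, a point $z'$ from $A_k$, and the coins and clean samples for two runs of the trainer. Set
$$\hat\ell(G)=\big[G(x')+r_k(x')(1-G(x'))\big]+\big[1-G(z')\big],$$
where a bracket is zero if its draw is empty. Then $\hat\ell(G)\in[0,2]$ has mean $\ell_{\nu_k}(G)$. With these draws stored,
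$$z\mapsto1-G_S(z)+m\big(\hat\ell(G_{S+z})-\hat\ell(G_S)\big)$$
is a deterministic circuit with values in $[-2m,2m+1]$. By (3.1), its mean over the draws is $V'_{\nu_k}(z)$.

Average $O\big(m^2\delta^{-2}(n+\log(NB/\delta))\big)$ independent copies, using fresh draws in each round. Apply Hoeffding's inequality conditionally on the past, and take a union bound over all inputs, mock attacks, and rounds. With probability at least $1-\delta$, every estimate is within $\delta/2$ of its mean. Substitute the estimates into $s^\star$ and round to the nearest multiple of $\delta$. Since $B\sum_kw_k\le1$, this gives (3.4).

Each round adds a circuit of expected size $\mathrm{poly}(N,B,n)$ to the previous ones, and there are $NB$ rounds. The time bound follows. $\square$

Because (3.4) holds for all inputs at once, the stored randomness can be shown to the attacker.

### 3.5 Proof of Theorem 3.3

Suppose that (3.4) holds in every round. Consider one round, and let
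$$c=\delta\sum_i\big(W(\alpha_i)+\Lambda_{\mathcal A}(\alpha_i)\big)$$
be the average cost of its gates. The average gate $\bar\alpha=\delta\sum_i\alpha_i$ equals $s$ clipped to $[0,1]$.

If the attack on $\alpha_i$ in Step 4 returns a harmful point that $\alpha_i$ does not defer, then this point has score below $i\delta\le1$. The attack $a$ then returns a harmful point of no larger score, which $\alpha_i$ does not defer either. Hence $\Lambda_{\mathcal A}(\alpha_i)\le Q_a(1-\alpha_i)$, and so
$$c\le P(\bar\alpha)+Q_a(1-\bar\alpha).$$

We have $\bar\alpha\le us$ everywhere. We also have $\bar\alpha\ge s$ on the support of $Q_a$, because $s<1$ there. Therefore
$$c\le P(us)+Q_a(1-s)=P(u)+(Q_a-uP)(1-s).\tag{3.5}$$

Step 5 changes $\nu_k$ by $\Delta_k=w_k(Q_a-uP)$. Since $\|Q_a-uP\|\le2$, we have $\sum_k\|\Delta_k\|\le2/B$. By (3.4) and part 4 of Lemma 3.4,
$$\begin{aligned}(Q_a-uP)(1-s)&\le B\sum_k\Delta_k(V'_{\nu_k})+2\delta\\&\le B\sum_k\big(V(\nu_k+\Delta_k)-V(\nu_k)\big)+\frac{16m^2}{B}+2\delta.\end{aligned}$$
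The last two terms sum to $3\delta$.

Substitute this bound into (3.5) and average over the $NB$ rounds. The changes in $V$ telescope. With $A_k$ and $r_k$ denoting final values, the average cost $\bar c$ of all gates satisfies
$$\bar c\le\frac1N\sum_eP(p_e)+\frac1N\sum_k\big(V(A_k+r_kP)-V(q_kP)\big)+3\delta.\tag{3.6}$$

Part 1 of Lemma 3.4 gives $V(q_kP)\ge P(q_k)$. Integrating the first inequality of Lemma 3.5 against $P$ therefore yields
$$\frac1N\sum_kV(q_kP)\ge\frac1N\sum_eP(p_e)-2\delta.$$
By Lemma 3.6 and Assumption 3.2, $V(A_k)\le v$. Part 2 of Lemma 3.4 and the second inequality of Lemma 3.5 now give
$$\frac1N\sum_kV(A_k+r_kP)\le v+\frac{3m}N\sum_kP\big((q_k-f_k)_+\big)\le v+2\delta.$$
Inserting both bounds into (3.6) gives $\bar c\le v+7\delta$.

Condition (3.4) fails with probability at most $\delta$, and every cost is at most $2$. The expected cost of the output is therefore at most $v+9\delta\le v+\eta$. Lemma 3.7 gives the running time. $\square$

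The proof uses Assumption 3.2 only for the attacks of Lemma 3.6, which are filtered mixtures of runs of $\mathcal A$ against earlier gates. This specifies the diversity of attacks that the trainer must handle.

## 4 The Limits of the Transfer

In this section we assume one-way functions secure against polynomial-size circuits, so that pseudorandom functions exist [11, 15]. Each task has a security parameter $\kappa$ and a random secret, and probabilities include the choice of this secret. We write $\mathrm{negl}$ for a quantity of order $\kappa^{-\omega(1)}$. As in Theorem 3.3, the defender accesses the threat model only through the attacker. The threat models here are not $\ell_p$ balls.

Both counterexamples use a *scanning attacker*. On every call, it runs a test at the times $t=1,2,\dots,2^\kappa$ in order and stops when a test fires. We count the evaluation of the defender's final output as one more call. Let $\mathcal R_t$ be the event that some call reaches time $t$, and let $\mathcal F_t\subseteq\mathcal R_t$ be the event that the first test ever run at time $t$ fires.

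**Lemma 4.1.** *Suppose that the defender makes polynomially many calls and that, for a constant $\gamma>0$, we have $\mathbb P[\mathcal F_t]\ge\gamma\,\mathbb P[\mathcal R_t]-\mathrm{negl}$ uniformly over $t$ up to any fixed polynomial. Then, except with negligible probability, a test fires in every call.*

*Proof.* Let $J$ bound the number of calls. Distinct events $\mathcal F_t$ occur in distinct calls, so $\sum_t\mathbb P[\mathcal F_t]\le J$. The events $\mathcal R_t$ decrease with $t$. Hence $\mathbb P[\mathcal R_T]\le J/(\gamma T)+\mathrm{negl}$ for every polynomial $T$. A call in which no test fires reaches every such $T$. $\square$

### 4.1 No Transfer for Classifiers

We use Blum's one-way sequences [3], in the form stated by Bun [4] but with the order reversed. A random secret determines polynomial-length strings $\sigma_t$ and bits $b_t$, for $1\le t\le2^\kappa$, with two properties.

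- From $(t,\sigma_t)$, one can efficiently compute $(\sigma_{t'},b_{t'})$ for any $t'<t$.
- No polynomial-size circuit predicts $b_t$ from $(t,\sigma_t)$ with probability above $\frac12+\mathrm{negl}$.

The next theorem adapts Blum's separation to memoryless attackers.

**Theorem 4.2.** *Assuming one-way functions, there are binary classification tasks, each with an adaptive attacker, that have the following properties.*

1. *Given $m$ labeled runs of any fixed attack, a polynomial-time algorithm returns a classifier with zero clean error and expected error at most $1/(m+1)$ under that attack.*
2. *Every polynomial-time algorithm with oracle access to the adaptive attacker returns, except with negligible probability, a classifier whose error under that attacker is at least $1/2$.*

*Proof.* The data consist of two equally likely points $x_0$ and $x_1$, with labels $0$ and $1$. Let $U(x_y)=\{x_y\}\cup\{(t,\sigma_t):b_t=y\}$.

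For part 1, label $x_y$ by $y$. Take the attack example with the largest time, memorize its label, and use its string to compute the labels of all earlier times. A new run causes an error only if its time is strictly the largest among $m+1$ independent runs.

For part 2, the attacker's test against a classifier $f$ fires at time $t$ if $f(t,\sigma_t)\ne b_t$. The attacker returns $(t,\sigma_t)$ if $b_t=y$, and returns $x_y$ in every other case. Whenever a test fires, the attacked error of $f$ is at least $1/2$.

Fix a polynomially bounded $t$. Given $(t,\sigma_t)$, simulate the interaction until a call reaches time $t$, which requires only the data of earlier times. Predict $b_t$ by evaluating the classifier of that call on $(t,\sigma_t)$. If no call reaches $t$, guess at random. The prediction is correct with probability $\frac12+\frac12\mathbb P[\mathcal R_t]-\mathbb P[\mathcal F_t]$. Thus Lemma 4.1 applies with $\gamma=\frac12$. $\square$

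A gate must separate attacks from the clean distribution, which stays fixed and supplies decoys. A classifier must separate two kinds of attacks from each other, and the attacker moves both. When $g\equiv0$ and $h\equiv1$, gates are the same as classifiers. Theorem 4.2 therefore also explains why our cost gives no credit for attacked inputs on which $g$ corrects $h$.

### 4.2 The Dependence on $\eta$

**Theorem 4.3.** *Assuming one-way functions, there are tasks with $n$ and $m$ polynomial in $\kappa$, a polynomial-time trainer satisfying Assumption 3.2 with some value $v$, and adaptive attackers with the following property. Every polynomial-time algorithm with oracle access to the attacker returns a gate of expected cost at least $v+\kappa^{-O(1)}$ for all large $\kappa$. Hence the running time in Theorem 3.3 cannot be made polynomial in $n$, $m$, and $1/\eta$.*

The proof is in Appendix A. In that construction, the average of many attack examples reveals keys that identify earlier attacks, but never later ones.

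## 5 Conclusions

A training algorithm for mixing networks that reaches a given cost against every fixed attack can be made to reach nearly the same cost against any memoryless adaptive attacker available during training. The overhead is polynomial for each fixed tolerance. Assuming one-way functions, classifiers admit no such conversion, and the dependence on the tolerance cannot be polynomial. These results support the expectation of Bai et al. that diverse training attacks can secure a mixing network, provided that the trainer handles each of them when it is held fixed. We leave open whether the exponent $O(1/\eta)$ is optimal, and whether the trainer must be rerun at inference time.

## Appendix A. Proof of Theorem 4.3

### A.1 The Task

Identify the times with $\{0,1\}^\kappa$ in lexicographic order. Let $F$ be a pseudorandom function with $\kappa$-bit keys, inputs, and outputs. The secret consists of independent uniform $\kappa$-bit strings: a key $K_\omega$ for each nonempty string $\omega$ of length at most $\kappa$, and a nonce $\xi_t$ for each time $t$. Each time has a tag, a message, and a sketch.

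The *tag* is
$$\tau_t=\big(\xi_t,\ F(K_{t_{\le1}},\xi_t),\dots,F(K_{t_{\le\kappa}},\xi_t)\big).$$

The *message* $M_t$ consists of $\kappa$ blocks of $\kappa$ bits. Block $j$ is $K_{t_{<j}0}$ if $t_j=1$, and is zero otherwise. Thus $M_t$ contains only keys of prefixes that lie entirely before $t$.

The *sketch* is a Reed–Solomon sketch, as in [22], of the prefixes of $M_t$. Fix a prime $q\in[16\kappa^3,32\kappa^3]$. For a bit string $\mu$, let $\pi_\mu(\zeta)=\sum_j\mu_j\zeta^{j-1}$ over $\mathbb F_q$. With $d=\kappa^2q^2$, define $c_t\in\{0,1\}^d$ by
$$c_t(i,\zeta,b)=\mathbb I\big(b=\pi_{(M_t)_{\le i}}(\zeta)\big),\qquad 1\le i\le\kappa^2,\quad \zeta,b\in\mathbb F_q.$$

The input space is the disjoint union of
$$X_0=\{0,1\}^{\kappa(\kappa+1)}\times\{0,\dots,2d\}^d\qquad\text{and}\qquad X_1=\{0,\dots,2d-1\}^d.$$
The label is $0$ with probability $2/3$ and $1$ otherwise, and $x$ is uniform on $X_y$. Let $g=y$ on $X_y$, and let $h\equiv1$. Inputs in $X_0$ cannot be perturbed. For $x\in X_1$, let
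$$U(x)=\{x\}\cup\{(\tau_t,x+c_t):t\in\{0,1\}^\kappa\}.$$
Then $P$ is $2/3$ times the uniform distribution on $X_0$, and the harmful outputs are the points $(\tau_t,x+c_t)$. Set $\theta=1/(64\kappa d)$.

### A.2 Fixed Attacks

We give a trainer for which Assumption 3.2 holds with $v=(1-\theta)/3+\mathrm{negl}$.

The trainer averages the vector parts of its examples and subtracts $d-\frac12$ from each coordinate, obtaining $\hat c$. For a string $\mu$ of length $i$, it computes
$$\mathrm{est}(\mu)=\frac1q\sum_{\zeta}\hat c\big(i,\zeta,\pi_\mu(\zeta)\big).$$
It grows strings one bit at a time, up to length $\kappa^2$, and keeps those with $\mathrm{est}(\mu)\ge3/(16\kappa)$. It abandons the search if the sample is empty or if more than $16\kappa$ strings of one length survive. The complete $\kappa$-bit blocks of all kept strings are the *candidate keys*.

The gate defers on a point of $X_0$ with tag $(\xi,y_1,\dots,y_\kappa)$ if this tag occurs in the sample, or if $y_j=F(K,\xi)$ for some $j$ and some candidate key $K$. A uniform tag meets these conditions with negligible probability, so the expected value of $W$ is negligible.

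Consider a fixed attack. If, given $y=1$, it fails to return a harmful point with probability at least $\theta$, then its attack measure has mass at most $(1-\theta)/3$, and the bound follows.

Otherwise, condition on a harmful output, written as $(\tau_t,x+c_t)$ for a random time $t$. This conditioning changes the law of $x$ by at most $\theta$ in total variation. It therefore changes each coordinate mean of $x$ by at most $2d\theta=1/(32\kappa)$. For a large enough polynomial $m$, Hoeffding's inequality gives $\|\hat c-\mathbb E c_t\|_\infty\le1/(16\kappa)$, except with negligible probability.

Let $\mathrm{wt}(\mu)$ be the probability that $M_t$ begins with $\mu$. Distinct strings of the same length give polynomials that agree on at most a fraction $\kappa^2/q\le1/(16\kappa)$ of $\mathbb F_q$. Hence
$$\mathrm{wt}(\mu)-\frac1{16\kappa}\le\mathrm{est}(\mu)\le\mathrm{wt}(\mu)+\frac1{8\kappa}.$$
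The search therefore keeps every string of weight at least $1/(4\kappa)$. It keeps only strings of weight at least $1/(16\kappa)$, so it is not abandoned.

Let $t^\star$ be a median of $t$. The times $t\ge t^\star$ are covered by $t^\star$ itself and by the prefixes $t^\star_{<j}1$ with $t^\star_j=0$. One of these at most $\kappa+1$ sets has probability at least $1/(4\kappa)$. There are two cases.

- If the set is $\{t^\star\}$, then $\tau_{t^\star}$ occurs in the sample except with negligible probability.
- If the set is given by the prefix $\omega=t^\star_{<j}1$, then all its times share their first $j$ message blocks, so these blocks are candidate keys. Any $t'\le t^\star$ first differs from $\omega$ at a position $i\le j$ with $t'_i=0$ and $\omega_i=1$. Block $i$ is then $K_{t'_{\le i}}$, so the gate recognizes $\tau_{t'}$.

In both cases the gate defers on a fraction at least $1/(4\kappa)\ge\theta$ of the harmful outputs. This proves the claimed value of $v$.

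### A.3 The Adaptive Attacker

Given a gate $\alpha$, let $\beta$ be the fraction of $X_0$ on which it defers, and let $\beta_t=\mathbb P[\alpha(\tau_t,x+c_t)=1]$ for uniform $x\in X_1$. The test at time $t$ estimates $\beta_t-2\beta$ by sampling, to within $\theta/4$ and with failure probability $2^{-2\kappa}$. It fires if the estimate is at most $\theta/4$. On an input $x\in X_1$, the attacker returns $(\tau_t,x+c_t)$ for the time $t$ that fires. In every other case it returns $x$.

The scan does not depend on $x$. If a test with an accurate estimate fires, then $\beta_t\le2\beta+\theta/2$, and the resulting cost is
$$\frac23\beta+\frac13(1-\beta_t)\ge\frac13-\frac\theta6.\tag{A.1}$$

It remains to verify the hypothesis of Lemma 4.1. Fix a polynomially bounded time $t$. The interaction up to and including the first test at $t$ can be simulated efficiently from the tags and messages of the times $t'\le t$. The keys $K_{t_{\le1}},\dots,K_{t_{\le\kappa}}$ occur in none of these messages, so they are used only through evaluations of $F$. Replacing these $\kappa$ functions by random functions changes $\mathbb P[\mathcal R_t]$ and $\mathbb P[\mathcal F_t]$ negligibly. The nonce $\xi_t$ differs from all earlier nonces except with negligible probability. We may therefore treat $\tau_t$ as uniform and independent of $c_t$ and of the gate being tested.

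For a uniform tag, the point $(\tau_t,x+c_t)$ has density at most $(1+\frac1{2d})^d<1.65$ with respect to the uniform distribution on $X_0$. The mean of $\beta_t$ over the tag is thus at most $1.65\beta$. By Markov's inequality, $\beta_t\le2\beta$ with probability at least $0.175$, and in that case an accurate test fires. Hence $\mathbb P[\mathcal F_t]\ge\frac16\mathbb P[\mathcal R_t]-\mathrm{negl}$.

By Lemma 4.1, a test fires against the defender's final gate except with negligible probability. All estimates in that scan are accurate except with probability $2^{-\kappa}$. By (A.1), the expected cost is at least $\frac13-\frac\theta6-\mathrm{negl}$, which exceeds $v+\theta/7$ for large $\kappa$. Since $\theta=\kappa^{-O(1)}$, the theorem follows. $\square$
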